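\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{Exact Conditions for Path-Following under One Pfaffian Constraint:\\
Transverse Loops in $\R^{n}$, and Stable Following under\\ Contact Constraints on $\R^{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a loop $\cP$ admits a smooth guiding vector field that obeys a constraint $\beta=0$ and whose nearby trajectories converge to $\cP$ while circling along it. Lin and Yao constructed such a field on $\R^{3}$ when $\beta$ is a contact form and $\cP$ is transverse to $\ker\beta$. We replace each of these two hypotheses by an exact condition, keeping the other. For a transverse loop in $\R^{n}$, $n\geq3$, and any smooth nowhere vanishing $1$-form $\beta$, the field exists if and only if no integral hypersurface of $\ker\beta$ meets $\cP$. For a contact form on $\R^{3}$ and any embedded loop, a field that also makes $\cP$ Lyapunov stable exists if and only if $\beta(\dot{\cP})$ does not change sign.
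\end{abstract}

\section{Introduction: Path-Following under a Pfaffian Constraint}

\subsection{Background and Setting}

A wheeled vehicle cannot move sideways, yet it can be displaced sideways by repeating a small manoeuvre. A system with a velocity constraint can thus travel close to a curve on which it cannot travel. In path-following one wants such a motion to come from a single time-independent vector field, and the distance to the curve to tend to zero.

Guiding vector fields are well developed in free space and for particular vehicles \cite{Goncalves,Kapitanyuk}. For curves that violate the constraint, the methods of \cite{MS,GZ} use dynamic or time-varying feedback and bring the state into a prescribed neighborhood of the curve. Time-independent feedback meets topological obstructions, beginning with Brockett's \cite{Brockett}. For instance, a compact set that can be stabilized for the non-holonomic integrator has zero Euler characteristic \cite{KK}, and a further homotopy condition is given in \cite{Kvalheim}. Neither test excludes a loop in $\R^{3}$. Gradient flows tangent to plane fields, and their curves of equilibria, are studied in \cite{EG}.

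The closest earlier work is that of Lin and Yao \cite{LY}. They posed the problem below and solved it for a loop transverse to a contact structure on $\R^{3}$. Our aim is to find out how much of these hypotheses is needed.

Throughout, $n\geq3$, $\cP\subset\R^{n}$ is an oriented, smoothly embedded loop, and $\beta$ is a smooth nowhere vanishing $1$-form near $\cP$. Curves and vector fields tangent to $\ker\beta$ are called \emph{horizontal}. An \emph{integral hypersurface} is an embedded hypersurface without boundary, however small, whose tangent spaces equal $\ker\beta$. A \emph{tube} is a neighborhood
\[
\cU\cong\{\z\in\R^{n-1}:|\z|\leq\delta\}\times S^{1},\qquad\cP\cong\{0\}\times S^{1},
\]
whose angle $\theta\in\R/2\pi\mathbb{Z}$ increases along $\cP$. We put $\cU_{*}=\cU\setminus\cP$. Along a curve, angles are always lifted to real-valued continuous functions. The following hypothesis is used only where it is named.

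\begin{assumption}\label{as:T}
$\beta(\partial_{\theta})>0$ on $\cU$.
\end{assumption}

If $\cP$ is transverse to $\ker\beta$, this holds after shrinking $\cU$ and choosing the sign of $\beta$.

\subsection{The Main Problem and the Known Form of $\cX$}

\begin{problem}[\cite{LY}]\label{pb}
Find a smooth horizontal vector field $\cX$ on $\cU$ such that every trajectory $\eta$ starting in $\cU_{*}$ stays there for all $t\geq0$ and satisfies
\begin{equation}\label{eq:goal}
\theta(\eta_{t})\to+\infty\quad\text{and}\quad\mathrm{dist}(\eta_{t},\cP)\to0\qquad\text{as }t\to\infty.
\end{equation}
\end{problem}

We call a solution \emph{stable} if every neighborhood of $\cP$ contains a forward-invariant neighborhood of $\cP$. For such a solution $\cP$ is asymptotically stable.

For $n=3$, write $\z=(x,y)$ and $H=x^{2}+y^{2}$, and let $\cV_{\beta}$ be the Euclidean dual of $\beta$. The fields of \cite{LY} have the form
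\begin{equation}\label{eq:ansatz}
\cX=\bar{a}\,\cV_{1}+\bar{b}\,\cV_{2},\qquad\cV_{1}=\cV_{\beta}\times\nabla H,\quad\cV_{2}=\cV_{\beta}\times(\partial_{\theta}\times\nabla H),
\end{equation}
with weights $\bar{a},\bar{b}$ smooth on $\cU$. Under Assumption \ref{as:T} we have $\cV_{1}\neq0$ on $\cU_{*}$ and
\begin{equation}\label{eq:dH}
dH(\cV_{1})=0,\qquad dH(\cV_{2})=-\beta(\partial_{\theta})\,|\nabla H|^{2},
\end{equation}
so $\cV_{1},\cV_{2}$ form a frame of $\ker\beta$ on $\cU_{*}$.

Write $\beta\wedge d\beta=\lambda_{\beta}\Omega$, where $\Omega$ is the Euclidean volume form. The main theorem of \cite{LY} requires Assumption \ref{as:T} and the contact condition $\lambda_{\beta}\neq0$ on $\cU$. It gives a stable solution whenever $0<\bar{b}\leq\mathrm{const}\cdot H$ on $\cU_{*}$ and $\bar{a}$ is nowhere zero on $\cU$ with the appropriate sign (see Remark \ref{rem:sign}).

\subsection{A First Obstacle and the Main Results}

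Without the contact condition, it may be impossible to follow $\cP$ while decreasing $H$. This happens even for a bracket-generating constraint.

\begin{prop}\label{prop:martinet}
Let $n=3$ and $\beta=d\theta-y^{2}dx$. Then $\theta$ is bounded on every horizontal curve in $\cU$ along which $H$ does not increase. In particular, no field \eqref{eq:ansatz} with $\bar{b}\geq0$ solves Problem \ref{pb}.
\end{prop}

\begin{proof}
Along a horizontal curve, $d(\theta-xH+x^{3}/3)=-x\,dH$. If $H$ is monotone, the total variation of the function on the left is at most $\delta^{3}$.
\end{proof}

We therefore adapt the shape of the Lyapunov function to the constraint, separately at each scale. Then only one obstruction remains.

\begin{thm}[Main Result]\label{thm:main}
Let $n\geq3$ and let Assumption \ref{as:T} hold. The following are equivalent:
\begin{enumerate}
\item[(i)] Problem \ref{pb} has a stable solution on $\cU$;
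\item[(ii)] at least one horizontal $C^{1}$ curve $\eta:[0,\infty)\to\cU$ satisfies \eqref{eq:goal};
\item[(iii)] no point of $\cP$ lies on an integral hypersurface of $\ker\beta$.
\end{enumerate}
For $n=3$, the solution in (i) can be taken of the form \eqref{eq:ansatz} with $\bar{a},\bar{b}$ smooth on $\cU$.
\end{thm}

\begin{rem}
Brackets of horizontal fields are tangent to every integral hypersurface. So (iii) holds whenever $\ker\beta$ is bracket-generating along $\cP$, with any step. This covers contact forms and the form in Proposition \ref{prop:martinet}.

Condition (iii) is strictly weaker. By Lemma \ref{lem:gauge} below it holds for $\beta=d\theta-\chi(H)(x\,dy-y\,dx)$ with $\chi(H)=e^{-1/H}$, although all brackets are horizontal along $\cP$. If instead $\chi$ vanishes near $0$ and is positive further out, then any two points of $\cU$ are joined by a horizontal path, but (iii) fails. Hence the single-orbit condition in \cite[Assumption 1]{LY} does not suffice.
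\end{rem}

The second result keeps the contact condition and drops transversality.

\begin{thm}\label{thm:contact}
Let $n=3$ and $\beta\wedge d\beta\neq0$ along $\cP$. Problem \ref{pb} has a stable solution on some tube if and only if $\beta(\dot{\cP})\geq0$ everywhere or $\beta(\dot{\cP})\leq0$ everywhere. If $\beta(\dot{\cP})$ takes both signs, then $\cP$ is not asymptotically stable for any locally Lipschitz horizontal vector field.
\end{thm}

\begin{rem}
Take the non-holonomic integrator $\beta=dx_{3}+x_{1}dx_{2}-x_{2}dx_{1}$ and the circle $\cP(\theta)=(c+\cos\theta,\sin\theta,0)$. Then $\beta(\dot{\cP})=1+c\cos\theta$, so a stable solution exists exactly when $|c|\leq1$.

The homotopy condition of \cite{Kvalheim} does not detect this obstruction. Indeed, $\ker\beta$ has a nowhere vanishing section on any tube. Since $\pi_{1}(S^{2})=0$, this section is homotopic through nowhere vanishing fields to the stabilizing field $\partial_{\theta}-x\partial_{x}-y\partial_{y}$.
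\end{rem}

When both hypotheses of \cite{LY} hold, their growth condition on the weights can be made exact as well.

\begin{prop}\label{prop:weights}
Let $n=3$, let Assumption \ref{as:T} hold, and let $\lambda_{\beta}\neq0$ on $\cU$. There is a function $q$ on $\cU_{*}$, bounded between two positive constants, with the following property. If $\bar{b}>0$ on $\cU_{*}$, then every trajectory of \eqref{eq:ansatz} in $\cU_{*}$ converges to $\cP$, and
\[
\theta(\eta_{T})=-\int_{0}^{T}(\bar{a}\lambda_{\beta}\,qH)(\eta_{t})\,dt+O(1).
\]
If also $\bar{a}\lambda_{\beta}\leq0$, then the trajectory satisfies \eqref{eq:goal} if and only if $\int_{0}^{H(\eta_{0})}(|\bar{a}|/\bar{b})\,dH=\infty$, where the trajectory is parametrized by $H$.
\end{prop}

\begin{proof}
This is given in Appendix B.
\end{proof}

\begin{rem}\label{rem:sign}
Circling in the direction of increasing $\theta$ thus corresponds to $\bar{a}\lambda_{\beta}<0$. The inequality $\bar{a}\lambda_{\beta}>0$ printed in \cite{LY} gives the opposite direction.
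\end{rem}

\begin{rem}
Theorem \ref{thm:main} gives no rate of convergence, and the necessity in Theorem \ref{thm:contact} concerns stable solutions only. We do not treat several simultaneous constraints, nor non-transverse loops outside the three-dimensional contact case.
\end{rem}

\section{Preparation and Layout}

\subsection{Radial Coordinates on $(\cU,\ker\beta)$}

As in \cite{LY}, we use parallel transport along rays. Let $S=S^{n-2}$ be the unit sphere in $\R^{n-1}$, and write $\z=r\omega$ with $\omega\in S$.

\begin{lem}\label{lem:gauge}
Under Assumption \ref{as:T} there are coordinates $(\z,\vartheta)$ on $\cU$, with $\vartheta-\theta$ single-valued and bounded, such that
\begin{equation}\label{eq:gauge}
\beta=\mu\,\big(d\vartheta-A(r,\omega,\vartheta)\big),\qquad\mu>0,\quad A(r,\omega,\vartheta)\in T_{\omega}^{*}S,\quad|A|\leq Cr.
\end{equation}
Here $A$ is smooth on $[0,\delta]\times S\times S^{1}$. Condition (iii) of Theorem \ref{thm:main} is equivalent to the following:
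\begin{equation}\label{eq:N}
\text{for all }\vartheta_{0}\text{ and }r_{0}\in(0,\delta)\text{ there are }r\in(0,r_{0})\text{ and }\omega\in S\text{ with }A(r,\omega,\vartheta_{0})\neq0.
\end{equation}
\end{lem}

\begin{proof}
The circles $\z=\mathrm{const}$ are compact and transverse to $\ker\beta$. So paths in the ball have horizontal lifts, which define diffeomorphisms between these circles. Assign the coordinates $(\z,\vartheta)$ to the end point of the lift of $t\mapsto t\z$, $t\in[0,1]$, that starts at $(0,\vartheta)$. These coordinates are smooth, by smooth dependence of solutions on parameters. Since $\vartheta=\theta$ on $\cP$, the difference $\vartheta-\theta$ is a single-valued function on the compact set $\cU$.

Write $\beta=\mu(d\vartheta-\sum_{i}\alpha_{i}(\z,\vartheta)dz_{i})$. The rays $t\mapsto(t\z,\vartheta)$ are horizontal, so $\sum_{i}\alpha_{i}z_{i}=0$. This gives \eqref{eq:gauge} with $A=r\sum_{i}\alpha_{i}(r\omega,\vartheta)d\omega_{i}$.

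An integral hypersurface through $(0,\vartheta_{0})$ is locally a graph over a small ball. The curves on it that lie over rays are horizontal, so it coincides locally with $\{\vartheta=\vartheta_{0}\}$. The disc $\{\vartheta=\vartheta_{0},\,r<r_{0}\}$ is integral exactly when $A$ vanishes on it.
\end{proof}

\subsection{Two Classical Results}

The following results are needed only for the necessity in Theorem \ref{thm:contact}.

\smallskip\noindent\emph{Converse Lyapunov theorem} (\cite[Theorem 3.2]{Wilson}; see also \cite{FP}). Let a compact set be asymptotically stable for a locally Lipschitz vector field $X$ on a manifold, with basin $W$. Then there is a smooth proper function $L:W\to[0,\infty)$ that vanishes exactly on this set and satisfies $dL(X)<0$ elsewhere.

\smallskip\noindent\emph{Bennequin's inequality} (\cite{Bennequin}; see also \cite{Geiges}). Let $K$ be a knot tangent to the standard contact structure $\ker(dx_{3}-x_{2}dx_{1})$ of $\R^{3}$. Let $\mathrm{tb}(K)$ be the linking number of $K$ with its push-off along a vector field transverse to the contact planes. If $K$ bounds an embedded disc, then $\mathrm{tb}(K)\leq-1$.

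\subsection{Layout}

Section \ref{sec:transverse} proves Theorem \ref{thm:main}. We first show how to advance all trajectories by a full turn, arbitrarily close to $\cP$. We then carry out infinitely many such turns in nested shells, with the depth in the tube playing the role of time.

Section \ref{sec:contact} proves Theorem \ref{thm:contact} and is independent of Section \ref{sec:transverse}. Sufficiency comes from an explicit formula. Necessity comes from a knot in a covering of $\cU_{*}$ that violates Bennequin's inequality. The appendices contain a normal form and the proof of Proposition \ref{prop:weights}.

\section{Path-Following for a Transverse Loop in $\R^{n}$}\label{sec:transverse}

In this section Assumption \ref{as:T} holds, and we use the coordinates and the constant $C$ of Lemma \ref{lem:gauge}.

\subsection{Manoeuvres and the Lap Lemma}

Since \eqref{eq:gauge} has no $dr$ term, we may prescribe $r$ as an arbitrary function of time and $\omega$.

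\begin{defn}
A \emph{manoeuvre} on $[s_{0},s_{1}]$ consists of a smooth function $R(s,\omega)\in(0,\delta)$ with $\partial_{s}R\leq0$ and a smooth field $u(s,\omega,\vartheta)\in T_{\omega}S$ that is $2\pi$-periodic in $\vartheta$. We require $u$ and $\partial_{s}R$ to vanish for $s$ near $s_{0}$ and $s_{1}$. Its motions are the solutions on $S\times\R$ of
\begin{equation}\label{eq:motion}
\frac{d\omega}{ds}=u,\qquad\frac{d\vartheta}{ds}=A\big(R(s,\omega),\omega,\vartheta\big)(u).
\end{equation}
The manoeuvre is a \emph{lap} if every motion with $\vartheta(s_{0})\geq0$ satisfies
\begin{equation}\label{eq:lap}
\vartheta(s)>-2\pi\ \text{ for all }s\in[s_{0},s_{1}],\qquad\vartheta(s_{1})>2\pi.
\end{equation}
\end{defn}

With $r=R(s,\omega)$, every motion is a horizontal curve in $\cU_{*}$.

\begin{rem}\label{rem:robust}
For a lap, \eqref{eq:lap} remains true when $R$ in \eqref{eq:motion} is replaced by a smooth function that is uniformly close enough to it. Indeed, $|d\vartheta/ds|\leq C\delta\max|u|$, so \eqref{eq:lap} is automatic when $\vartheta(s_{0})$ exceeds a fixed constant. The remaining initial points form a compact set, and the inequalities are strict.
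\end{rem}

\begin{lem}[Lap Lemma]\label{lem:lap}
If \eqref{eq:N} holds, then for every $r_{0}\in(0,\delta)$ there is a lap with $R<r_{0}$.
\end{lem}

The points supplied by \eqref{eq:N} may lie at very different radii for different $\vartheta_{0}$. We reach them by making the hypersurface $r=R$ a thin tube with narrow spikes. We shall compose finitely many flows. Each is run on its own time interval and multiplied by a bump function of $s$, which yields a smooth manoeuvre.

\subsection{Nested Spikes: the Case $n=3$}

Here $S$ is a circle with angle $\phi$, and we write $A$ for the coefficient of $d\phi$. On a torus $r=R(\phi)$ we can choose only the sense of rotation, and the useful sense may vary with $\vartheta$. So we need several tori, and they must be nested.

\begin{proof}[Proof of Lemma \ref{lem:lap} for $n=3$]
By \eqref{eq:N} and compactness, there are a partition $0=t_{0}<\dots<t_{N}=2\pi$, radii $r_{j}\in(0,r_{0})$, angles $\phi_{j}$ and signs $\sigma_{j}$ such that $\sigma_{j}A(r_{j},\phi_{j},\cdot)>0$ on $[t_{j-1},t_{j}]$. After a small perturbation the $\phi_{j}$ are distinct. Choose $c>0$ and $\kappa\in(0,1)$ such that
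\begin{equation}\label{eq:c}
\sigma_{j}A\geq c\qquad\text{for }|r-r_{j}|\leq\kappa,\quad|\phi-\phi_{j}|\leq\kappa,\quad\vartheta\in[t_{j-1}-\kappa,t_{j}+\kappa].
\end{equation}

For small $\epsilon>0$, let $J_{j}$ be the arc of length $\epsilon^{j}$ centered at $\phi_{j}$. Take a smooth function $f_{j}:S\to[0,r_{j}]$ that equals $r_{j}$ on $J_{j}$ and is supported in an arc of length $\epsilon^{j}+\epsilon^{j+1}$. Put
\[
R_{j}=\epsilon^{N+1}+f_{j}+f_{j+1}+\dots+f_{N}.
\]
For small $\epsilon$ the supports of the $f_{j}$ are disjoint, $r_{0}>R_{1}\geq\dots\geq R_{N}>0$, and
\[
\int_{S}R_{j}\,d\phi=O(\epsilon^{j}),\qquad\int_{S\setminus J_{j}}R_{j}\,d\phi=O(\epsilon^{j+1}).
\]

Consider one full rotation with $R=R_{j}$ and $u=\sigma_{j}\partial_{\phi}$, starting at any angle. The total variation of $\vartheta$ is at most $C\int_{S}R_{j}\,d\phi$, which is less than $\kappa$ for small $\epsilon$. If the initial value of $\vartheta$ lies in $[t_{j-1},t_{j}]$, then \eqref{eq:c} applies while $\phi\in J_{j}$. Hence $\vartheta$ increases by at least
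\[
c\epsilon^{j}-C\int_{S\setminus J_{j}}R_{j}\,d\phi\geq\tfrac{1}{2}c\epsilon^{j},
\]
again for small $\epsilon$. Fix an $\epsilon$ that is small enough for all $j$.

For each starting angle, the return map of $\vartheta$ is increasing. It therefore maps each of $[t_{j-1},\infty)$ and $(t_{j},\infty)$ into itself. After $M_{j}>4\pi/(c\epsilon^{j})$ rotations, every motion that started with $\vartheta\geq t_{j-1}$ has $\vartheta>t_{j}$, and it had $\vartheta>t_{j-1}-1$ throughout.

Perform these rotations for $j=1,\dots,N$ in turn. Between stages $j$ and $j+1$, set $u=0$ and lower $R$ from $R_{j}$ to $R_{j+1}$ through convex combinations. The resulting manoeuvre is a lap.
\end{proof}

\subsection{A Single Spiked Hypersurface: the Case $n\geq4$}

Now $\dim S\geq2$, and we can make the constraint controllable on one hypersurface. The second step below uses conjugated flows, as in the orbit theorem \cite{Sussmann} and in \cite{AC}.

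\begin{proof}[Proof of Lemma \ref{lem:lap} for $n\geq4$]
We may assume $\pi Cr_{0}<1/2$. For a smooth function $R:S\to(0,r_{0})$, put $A_{R}(\omega,\vartheta)=A(R(\omega),\omega,\vartheta)$ and
\[
D_{R}=\ker(d\vartheta-A_{R})\quad\text{on }\Sigma=S\times S^{1}.
\]
The flows of sections of $D_{R}$ are of the form \eqref{eq:motion}. If $\bar{v},\bar{v}'$ are the lifts to $D_{R}$ of vector fields $v,v'$ on $S$, then $(d\vartheta-A_{R})[\bar{v},\bar{v}']=K_{R}(v,v')$, where
\[
K_{R}=d_{S}A_{R}+A_{R}\wedge\partial_{\vartheta}A_{R}=\big(K_{0}+dR\wedge\partial_{r}A\big)\big|_{r=R(\omega)}.
\]
Here $d_{S}$ is the exterior derivative in $\omega$, and $K_{0}=d_{S}A+A\wedge\partial_{\vartheta}A$ is computed at fixed $r$.

\emph{Step 1: the choice of $R$.} Fix $\vartheta_{0}$. Since $A=0$ at $r=0$, \eqref{eq:N} gives $r\in(0,r_{0})$ and $\omega$ with $\partial_{r}A(r,\omega,\vartheta_{0})\neq0$. As $\dim S\geq2$, there is $p\in T_{\omega}^{*}S$ with $K_{0}+p\wedge\partial_{r}A\neq0$ at this point.

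By compactness there are $\kappa>0$ and triples $(r_{j},\omega_{j},p_{j})$, $j=1,\dots,N$, such that for every $\vartheta_{0}$ some $j$ satisfies
\begin{equation}\label{eq:curv}
(K_{0}+p_{j}\wedge\partial_{r}A)(r_{j},\omega_{j},\vartheta)\neq0\qquad\text{for }|\vartheta-\vartheta_{0}|\leq\kappa.
\end{equation}
After a small perturbation the $\omega_{j}$ are distinct. For small $\epsilon$, choose $R:S\to(0,r_{0})$ with $R(\omega_{j})=r_{j}$ and $dR(\omega_{j})=p_{j}$, and with $R=\epsilon$ outside the balls of radius $\epsilon$ about the $\omega_{j}$.

Along the lift to $D_{R}$ of a minimal geodesic of $S$, $\vartheta$ varies by at most $C(\pi\epsilon+2N\epsilon r_{0})$. Fix $\epsilon$ so that this is less than $\kappa$. By \eqref{eq:curv}, every point of $\Sigma$ is then joined by such a lift to a point where $K_{R}\neq0$.

\emph{Step 2: the choice of $u$.} Call a finite composition of flows of sections of $D_{R}$ \emph{short} if $\vartheta$ has total variation less than $1$ along the path of every point. The inverse of a short composition is short.

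Let $m\in\Sigma$. The geodesic of Step 1 is traced in unit time by a rotation field of $S$ of norm at most $\pi$. Let $\Psi$ be the time-one flow of its lift. Under this flow $\vartheta$ varies by less than $1/2$, and $K_{R}\neq0$ at $\Psi(m)$.

Take sections $V,V'$ of $D_{R}$ with $[V,V']\notin D_{R}$ at $\Psi(m)$. For small $t>0$, the field $(e^{tV})^{*}V'$ is not in $D_{R}$ at that point, and $e^{tV}\circ\Psi$ is short. So $\Psi^{*}D_{R}$ and $(e^{tV}\circ\Psi)^{*}V'$ together span $T_{m}\Sigma$. A partition of unity now gives a finite sum
\[
\partial_{\vartheta}=\sum_{i=1}^{l}\Psi_{i}^{*}V_{i},
\]
where each $\Psi_{i}$ is short and each $V_{i}$ is a section of $D_{R}$. The scalar coefficients have been absorbed into the $V_{i}$.

Let $F_{t}$ be the composition of the maps $\Psi_{i}^{-1}\circ e^{tV_{i}}\circ\Psi_{i}=e^{t\Psi_{i}^{*}V_{i}}$, $i=1,\dots,l$. On $S\times\R$ we have $\vartheta\circ F_{t}=\vartheta+t+O(t^{2})$ uniformly. While the flows that make up $F_{t}$ are run, $\vartheta$ stays within $2+O(t)$ of its initial value. Fix $t>0$ so small that the net gain is at least $t/2$ and the deviation is less than $3$. Repeating $F_{t}$ more than $4\pi/t$ times gives a lap, with $R$ independent of $s$.
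\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}

The implication (i)$\Rightarrow$(ii) is immediate.

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
If (iii) fails, then by Lemma \ref{lem:gauge} some disc $\{\vartheta=\vartheta_{0},\,r<r_{0}\}$ is integral. A horizontal curve that converges to $\cP$ eventually stays in $\{r<r_{0}\}$. From then on, the equation
\[
\dot{\vartheta}=\sum_{i}\alpha_{i}(\z(t),\vartheta)\,\dot{z}_{i}(t)
\]
has the constant solutions $\vartheta_{0}+2\pi k$, $k\in\mathbb{Z}$. By uniqueness $\vartheta$ is bounded along the curve, and hence so is $\theta$.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
By Lemma \ref{lem:lap}, choose successively laps $(R_{k},u_{k})$ on $[2k-1,2k]$, $k\geq1$, with
\[
\max R_{k}<2^{-k}\delta,\qquad\max R_{k+1}<\min R_{k}.
\]
Let $\epsilon_{k}>0$ be the tolerance of the $k$-th lap given by Remark \ref{rem:robust}. Choose a smooth function $e:[0,\infty)\to(0,\delta/2)$ with $e'<0$, $e(s)\to0$ and $e(2k-1)<\epsilon_{k}$.

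Join the laps into one smooth pair $(R,u)$ on $[0,\infty)$, starting from $R(0,\cdot)=\delta-e(0)$. On the intervals $[2k-2,2k-1]$ we set $u=0$ and lower $R$ through convex combinations. Then $\tilde{R}=R+e$ satisfies $\partial_{s}\tilde{R}<0$ and $\tilde{R}(0,\cdot)=\delta$, and it tends to $0$ uniformly. Hence
\[
(s,\omega,\vartheta)\longmapsto\big(\tilde{R}(s,\omega)\,\omega,\ \vartheta\big)
\]
is a diffeomorphism from $[0,\infty)\times S\times S^{1}$ onto $\cU_{*}$. In these coordinates define
\[
\cX_{0}=\partial_{s}+u+A(\tilde{R},\omega,\vartheta)(u)\,\partial_{\vartheta}.
\]
This is a time-independent vector field on $\cU_{*}$, and it is horizontal by \eqref{eq:gauge}.

Along each trajectory $s\to\infty$, so $r\to0$. When the trajectory first reaches the start of a lap, $\vartheta\geq2\pi l$ for some integer $l$. By \eqref{eq:lap} and periodicity, $\vartheta>2\pi(l+j)$ after $j\geq1$ laps, and $\vartheta>2\pi(l+j-1)$ during the next one. Between laps $\vartheta$ is constant. Thus $\vartheta\to+\infty$, and so $\theta\to+\infty$.

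It remains to obtain smoothness on $\cP$. Let $(\chi_{k})_{k\geq1}$ be a locally finite partition of unity on $[0,\infty)$ with compact supports. Each field $\chi_{k}(s)\cX_{0}$ extends by zero to a smooth field on $\cU$. Choose $c_{k}\in(0,1]$ so that $c_{k}\chi_{k}\cX_{0}$ has $C^{k}$ norm at most $2^{-k}$. For $n=3$, require the same of its two coefficients in the frame $\cV_{1},\cV_{2}$. Then
\[
\cX=\sum_{k}c_{k}\chi_{k}(s)\,\cX_{0}
\]
is smooth and horizontal on $\cU$ and vanishes on $\cP$. For $n=3$ it has the form \eqref{eq:ansatz} with smooth weights.

The factor $\sum_{k}c_{k}\chi_{k}(s)$ is continuous with values in $(0,1]$. So the trajectories of $\cX$ in $\cU_{*}$ exist for all $t\geq0$ and run through the whole forward orbits of $\cX_{0}$. Finally, the sets $\{s\geq s_{0}\}\cup\cP$ are forward invariant and form a basis of neighborhoods of $\cP$. The solution is therefore stable.
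\end{proof}

\section{Path-Following for an Arbitrary Loop under a Contact Constraint}\label{sec:contact}

In this section $n=3$ and $\beta\wedge d\beta\neq0$ near $\cP$. By Appendix A there are coordinates $(\theta,y,z)$ on a tube $\cU$ in which, up to a positive factor,
\begin{equation}\label{eq:normal}
\beta=dz+\big(h(\theta)-y\big)\,d\theta,\qquad\cP=\{y=z=0\}.
\end{equation}
The periodic function $h$ has the same sign as $\beta(\dot{\cP})$ at each point.

\subsection{Explicit Construction of $\cX$ when $h\geq0$}

\begin{prop}\label{prop:suff}
If $h\geq0$, then Problem \ref{pb} has a stable solution on some tube.
\end{prop}

\begin{proof}
If $h\equiv0$, take $\cX=\partial_{\theta}+y\partial_{z}-(y+z)\partial_{y}$. Then $\dot{\theta}=1$, and $(z,y)$ is a damped oscillator along which $y^{2}+z^{2}$ does not increase.

Otherwise the mean value $m$ of $h$ is positive. Replace $y$ by a coordinate $w$, defined near $\cP$ by $y=w-w^{2}-z^{2}$ with $w=0$ on $\cP$. Work on a small tube $H\leq\delta^{2}\leq1$, where
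\[
H=w^{2}+z^{2},\qquad k=h+H-w,\qquad\beta=dz+k\,d\theta.
\]
In the coordinates $(\theta,w,z)$, the fields $\partial_{w}$ and $F=\partial_{\theta}-k\partial_{z}$ are horizontal. Put
\[
V=wF+kz\,\partial_{w},\qquad G=kzF-w\,\partial_{w}.
\]
Both vanish on $\cP$, and
\[
VH=0,\qquad GH=-2(k^{2}z^{2}+w^{2}).
\]
We have $GH<0$ off $\cP$, because $k=h+z^{2}>0$ when $w=0$ and $z\neq0$.

Let $g$ be a periodic function with $g'=h-m$. For $\epsilon>0$ define a corrected angle
\[
\Theta=\theta+\frac{g(\theta)+z+\epsilon wz}{m+H}.
\]
Then $\Theta-\theta$ is a smooth function on the tube, and
\[
(m+H)\,V\Theta=(h+H-k)w+\epsilon k(z^{2}-w^{2})=w^{2}+\epsilon k(z^{2}-w^{2}).
\]
Since $h\geq0$, we have $kz^{2}\geq z^{4}-wz^{2}\geq(z^{4}-w^{2})/2$. For small $\epsilon$ it follows that
\[
(m+H)\,V\Theta\geq\frac{\epsilon}{2}(w^{2}+z^{4})\geq\frac{\epsilon}{4}H^{2}.
\]
Thus $V\Theta\geq2cH^{2}$ for some $c>0$. Choose $\gamma>0$ with $\gamma\max|G\Theta|\leq c$, and set
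\[
\cX=V+\gamma H^{2}G.
\]
Then $\cX H<0$ off $\cP$, which gives stability and convergence. Moreover $\cX\Theta\geq cH^{2}$, while $-\cX\log H\leq C'H^{2}$ for some constant $C'>0$. Hence $\Theta+(c/C')\log H$ does not decrease along trajectories off $\cP$. Since $H\to0$, we get $\Theta\to+\infty$.
\end{proof}

\subsection{A Consequence of Asymptotic Stability}

Suppose that $\cP$ is asymptotically stable for a locally Lipschitz horizontal field. Restrict the field to the interior of $\cU$, let $W$ be the basin of $\cP$, and put $W_{*}=W\setminus\cP$. The next lemma applies the classical description of a contact structure by its angle of rotation along a tangent foliation.

\begin{lem}\label{lem:develop}
The universal cover of $(W_{*},\ker\beta)$ has a contact embedding into the standard contact $\R^{3}$.
\end{lem}

\begin{proof}
Let $L$ be given by the converse Lyapunov theorem. At every point of $W_{*}$ the restriction of $dL$ to $\ker\beta$ is nonzero. So there is a smooth horizontal field $Z$ on $W_{*}$ with $ZL=1$. Since $L$ is proper, the flow of $Z$ identifies $W_{*}$ with $T\times(0,\infty)$, where $T=L^{-1}(1)$.

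The surface $T$ is closed and orientable, and it is connected because $W_{*}$ is. It carries the line field cut out by $\ker\beta$, so it is a torus. The universal cover of $W_{*}$ is therefore $\R^{2}\times(0,\infty)$, with coordinates $(v_{1},v_{2},L)$. Since $\partial_{L}$ is horizontal, $\beta$ is there a positive multiple of
\[
\cos\psi\,dv_{1}+\sin\psi\,dv_{2}
\]
for some smooth real function $\psi$. The contact condition says that $\partial_{L}\psi\neq0$. Hence $(v_{1},v_{2},\psi)$ is an injective local diffeomorphism into $\R^{3}$. The global change of coordinates
\[
x_{1}=\psi,\qquad x_{2}=-v_{1}\sin\psi+v_{2}\cos\psi,\qquad x_{3}=v_{1}\cos\psi+v_{2}\sin\psi
\]
turns the form into $dx_{3}-x_{2}dx_{1}$.
\end{proof}

\subsection{A Knot with $\mathrm{tb}=0$ near a Change of Sign}

The following construction was suggested by a known phenomenon: tight thickened tori built from layers of opposite signs have overtwisted covers \cite{Giroux,Honda}. The proof is direct and does not use those results.

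\begin{lem}\label{lem:disc}
Suppose that $h$ takes both signs, and let $\rho>0$ be small. After a translation of $\theta$, put $Q=\{|\theta|<\pi,\ y^{2}+z^{2}<\rho^{2}\}$. The universal cover of $Q\setminus\cP$ contains an embedded disc $\Delta$ with horizontal boundary, and a vector field transverse to $\Delta$ that is also transverse to $\ker\beta$ along $\partial\Delta$.
\end{lem}

\begin{proof}
\emph{Step 1: a horizontal chord of $\cP$.} For every small $\epsilon>0$ there is an interval of length less than $2\pi$ on which $h$ passes from $-\epsilon$ to $\epsilon$ while $|h|\leq\epsilon$. Translate it to $[-l,l]$, and put
\[
f(\theta)=\frac{\epsilon(l^{2}-\theta^{2})}{2l},\qquad\Gamma(\theta)=\big(\theta,\ h(\theta)+f'(\theta),\ f(\theta)\big).
\]
By \eqref{eq:normal}, $\Gamma$ is horizontal, and $\Gamma(\pm l)\in\cP$. Fix $\epsilon$ so small that $\Gamma$ lies in $Q$ on an interval slightly larger than $[-l,l]$.

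Regard $Q$ as a convex subset of $\R^{3}$, and let $\Pi:Q\setminus\{0\}\to S^{2}$ be the radial projection. Its fibers are intervals tangent to $Y=\theta\partial_{\theta}+y\partial_{y}+z\partial_{z}$. With $p_{\pm}=(\pm1,0,0)$ we have
\[
Q\setminus\cP=\Pi^{-1}\big(S^{2}\setminus\{p_{-},p_{+}\}\big).
\]
Along $\Gamma$,
\[
\beta(Y)=f-\theta f'=\frac{\epsilon(l^{2}+\theta^{2})}{2l}>0.
\]
The same inequality shows that the polar angle of $(\theta,f(\theta))$ has negative derivative. This angle changes by $\pi$ on $[-l,l]$. So $\Pi\circ\Gamma$ is an embedded arc through $p_{-}$ and $p_{+}$, and near $\Gamma$ the fibers of $\Pi$ are transverse to $\ker\beta$.

\emph{Step 2: coordinates near the chord.} Choose coordinates $(a,b)$ on $S^{2}$ near this arc, in which the arc is $b=0$. The curve $\Gamma$ is an orbit of the horizontal lift of $\partial_{a}$. Near $\Gamma$, choose a fiber coordinate $t$ that is constant along this lift and vanishes on $\Gamma$. Then
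\[
\ker\beta=\ker\big(dt-B(a,b,t)\,db\big),
\]
and the contact condition is $\partial_{a}B\neq0$. Replacing $a$ by a suitable affine function of $B(a,0,0)$, we obtain
\[
p_{\pm}=(\pm1,0),\qquad B(a,0,0)=c_{0}+c_{1}a,\quad c_{1}\neq0.
\]
These coordinates are valid near a box $|a|\leq a_{0}$, $|b|\leq b_{0}$, $|t|\leq b_{0}$, with $a_{0}>1$.

\emph{Step 3: a closed horizontal curve.} Let $\chi\geq0$ be a nonzero smooth function of $\sigma\in S^{1}$, supported where $\sin\sigma>0$ and $|a_{0}\cos\sigma|<1/2$. For $\nu>0$ and $\tau\geq0$ consider the curve
\[
c_{\tau}(\sigma)=\big(a_{0}\cos\sigma,\ \nu(\sin\sigma-\tau\chi(\sigma))\big).
\]
For $\tau=0$ this is an ellipse around the segment $I=[-1,1]\times\{0\}$. As $\tau$ grows, part of its upper arc is pushed downward between $p_{-}$ and $p_{+}$. The signed area
\[
\oint_{c_{\tau}}a\,db=\nu a_{0}\Big(\pi-\tau\int\chi\sin\sigma\,d\sigma\Big)
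\]
is positive at $\tau=0$ and negative at some $\tau_{1}$ that does not depend on $\nu$.

For $\tau\in[0,\tau_{1}]$ and small $\nu$, lift $c_{\tau}$ horizontally, starting at $t=0$. Since $b$ and $db/d\sigma$ are $O(\nu)$, the lift exists and has $t=O(\nu)$. Uniformly in $\tau$, it ends at
\[
t=c_{1}\oint_{c_{\tau}}a\,db+O(\nu^{2}).
\]
Fix a small $\nu$. By the intermediate value theorem there is $\tau\in(0,\tau_{1})$ for which the lift is a smooth closed horizontal curve $K$. This curve avoids $\cP$, since $c_{\tau}$ avoids $p_{\pm}$. Along $K$, the field $Y$ is transverse to $\ker\beta$.

\emph{Step 4: the disc.} Let $\tilde{S}$ be the universal cover of $S^{2}\setminus\{p_{-},p_{+}\}$. Choose a sheet over the simply connected set $S^{2}\setminus I$. Let $\Delta_{0}$ be the lift to this sheet of the closed disc in $S^{2}$ that lies outside the ellipse.

Lift the rectangle $\{|a|<1,\ |b|<b_{0}\}$ to a set $E\subset\tilde{S}$ whose upper half lies in the chosen sheet. Its lower half lies in another sheet, because a loop that crosses $I$ once generates the fundamental group. Hence $E\cap\Delta_{0}$ consists only of the points of $E$ on or above the upper arc of the ellipse.

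There is a diffeomorphism of $\tilde{S}$, compactly supported in $E$ and preserving $a$, that pushes this arc down onto the corresponding arc of $c_{\tau}$. It fixes the rest of $\partial\Delta_{0}$. It therefore carries $\Delta_{0}$ to an embedded disc $\Delta_{\tau}\subset\tilde{S}$ whose boundary is a lift of $c_{\tau}$.

The universal cover of $Q\setminus\cP$ is a bundle of open intervals over $\tilde{S}$, and $K$ lifts to a section over $\partial\Delta_{\tau}$. Since the fibers are intervals, this section extends smoothly over $\Delta_{\tau}$. Its image is an embedded disc $\Delta$, and the lift of $Y$ is the required vector field.
\end{proof}

\subsection{Proof for Theorem \ref{thm:contact}}

\begin{proof}
If $\beta(\dot{\cP})$ does not change sign, we may assume $h\geq0$ after replacing $\beta$ by $-\beta$ if necessary. Proposition \ref{prop:suff} then gives a stable solution.

Now suppose that $h$ takes both signs and that $\cP$ is asymptotically stable for a locally Lipschitz horizontal field. Apply Lemma \ref{lem:disc} with $\rho$ so small that $\{y^{2}+z^{2}<\rho^{2}\}\subset W$. The group $\pi_{1}(Q\setminus\cP)\cong\mathbb{Z}$ is generated by a meridian of $\cP$. It injects into $\pi_{1}(\cU_{*})\cong\mathbb{Z}^{2}$, and hence into $\pi_{1}(W_{*})$. So the universal cover of $Q\setminus\cP$ embeds in that of $W_{*}$.

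By Lemma \ref{lem:develop}, $\Delta$ becomes an embedded disc in the standard contact $\R^{3}$, with boundary tangent to the contact planes. A small push-off of $\partial\Delta$ along the vector field of Lemma \ref{lem:disc} misses $\Delta$. Thus $\mathrm{tb}(\partial\Delta)=0$, which contradicts Bennequin's inequality.
\end{proof}

\section*{Appendices}

\subsection*{A. The Normal Form \eqref{eq:normal}}

Choose a vector field $N$ along $\cP$ with $\beta(N)>0$ that is nowhere tangent to $\cP$. A generic small perturbation of $\cV_{\beta}$ will do, since tangency has codimension two. The annulus $(\theta,z)\mapsto\cP(\theta)+zN(\theta)$ has the normal $\mathbf{n}=\dot{\cP}\times N$ along $\cP$. The vector $\mathbf{n}-\beta(\mathbf{n})N/\beta(N)$ is horizontal and transverse to the annulus. Extend it to a horizontal field near $\cP$.

Flowing the annulus along this field for time $y_{0}$ gives coordinates $(\theta,y_{0},z)$ near $\cP$. In them, $\beta$ is a positive multiple of $dz+k(\theta,y_{0},z)\,d\theta$. The contact condition is $\partial k/\partial y_{0}\neq0$. Put $h(\theta)=k(\theta,0,0)$, and use $y=h-k$ in place of $y_{0}$. This gives \eqref{eq:normal}.

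\subsection*{B. Proof for Proposition \ref{prop:weights}}

\begin{proof}
Write $F\asymp G$ if $F/G$ lies between two positive constants on $\cU_{*}$. We have $|\nabla H|^{2}\asymp H=r^{2}$, so \eqref{eq:dH} gives $-\dot{H}\asymp\bar{b}H$. Since $\cX$ vanishes on $\cP$, trajectories starting in $\cU_{*}$ stay there, and they converge to $\cP$.

In the coordinates of Lemma \ref{lem:gauge}, write $\beta=\mu(d\vartheta-A\,d\phi)$. Define a smooth nowhere vanishing function $J$ on $\cU$ by $d\vartheta\wedge dx\wedge dy=J\Omega$. From
\[
\beta\wedge d\beta=-\mu^{2}\,\partial_{r}A\ d\vartheta\wedge dr\wedge d\phi
\]
we get $\partial_{r}A=-\lambda_{\beta}r/(\mu^{2}J)$. The function $\lambda_{\beta}/(\mu^{2}J)$ has constant sign, and its modulus is bounded above and below by positive constants. Since $A=0$ at $r=0$, integration gives $-AJ/\lambda_{\beta}\asymp H$.

By the determinant formula for the cross product,
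\[
d\vartheta(\cV_{1})\,\Omega=d\vartheta\wedge\beta\wedge dH=2\mu AJ\,\Omega.
\]
Thus $d\vartheta(\cV_{1})=-\lambda_{\beta}qH$ with $q\asymp1$.

The field $\cV_{2}$ is horizontal and has size $O(r)$, so $d\vartheta(\cV_{2})=A\,d\phi(\cV_{2})=O(H)$. Its total contribution to $\vartheta$ along a trajectory is bounded by a constant times $\int\bar{b}H\,dt$. This integral is finite because $-\dot{H}\asymp\bar{b}H$. As $\vartheta-\theta$ is bounded, the formula for $\theta(\eta_{T})$ follows.

Finally, $|\bar{a}|H\,dt$ is bounded above and below by constant positive multiples of $(|\bar{a}|/\bar{b})\,|dH|$. This gives the integral criterion.
\end{proof}

\end{document}
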